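# Appointment Scheduling When Walk-ins Arrive Inside Slots: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Wan schedule appointments for a provider who also serves low-priority walk-ins. They assume that walk-ins arrive at the start of a slot. We determine how far this assumption can be relaxed. We keep their unit service times and non-idling provider, and use a common show-up probability. Walk-in counts are independent across slots, and arrival offsets within a slot are drawn independently from a fixed rational mixture of point masses and uniform distributions. Let $\theta$ be the upper end of the offset distribution, and let $c\in(0,1]$ be the waiting cost of a walk-in relative to a scheduled patient. If $\theta\le c$, the cost is multimodular and can be minimized in polynomial time. If $\theta>c$, the problem is strongly NP-hard even without no-shows, and it remains NP-hard for time-varying zero-inflated Poisson counts. Without no-shows, Wang et al.'s enumeration of $2^{T-1}$ schedules for $T$ slots stays valid. For $\theta>c$ and general counts, no $2^{o(T)}$-time algorithm can replace it unless the Exponential Time Hypothesis fails.

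*Key words:* appointment scheduling, walk-ins, nonpreemptive priority, multimodularity, computational complexity

## 1. Introduction

Many clinics serve walk-ins alongside patients with appointments. A clinic can place its appointments on a grid of slots, but walk-ins come when they choose. A provider who takes a walk-in halfway through an empty slot is still busy when the next scheduled patient arrives.

Wang, Liu and Wan (henceforth WLW) optimize the appointment schedule of such a clinic. In their model, scheduled patients have priority, and walk-ins have a relative waiting cost $c=C_W\le1$. Their data show time-varying walk-in counts, which are zero-inflated Poisson for some providers. Without no-shows, they reduce the search for an optimal schedule to at most $2^{T-1}$ candidates. They move each walk-in to the start of a slot, on the ground that this distorts a wait by at most half a slot.

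In this paper we show that the tractability of the problem depends on this simplification. When walk-ins arrive only at slot starts, multimodularity is known to hold, and it leads to polynomial-time optimization (Wang et al. 2020, Zacharias and Yunes 2020). Now let walk-ins arrive up to a fraction $\theta$ into a slot. For the model of Section 3, which has unit service times, a non-idling provider and a common show-up probability, we make three contributions.

First, multimodularity and polynomial-time solvability extend to all $\theta\le c$ (Theorem 1).

Second, they extend no further. For every admissible offset distribution with $\theta>c$, the problem is strongly NP-hard, and under the Exponential Time Hypothesis (ETH) it has no $2^{o(T)}$-time algorithm. NP-hardness persists for zero-inflated Poisson counts (Theorem 2). Thus, unless P = NP, mid-slot arrivals are tractable exactly when $c\ge1/2$, and uniformly spread arrivals exactly when $c=1$.

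Third, some structure survives above the threshold. A factor-$\theta/c$ approximation is computable in polynomial time. For homogeneous Poisson walk-ins, the cost is submodular in cumulative bookings for every $c$.

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 treat the two sides of the threshold. Section 6 gives the extensions, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Three streams of work are relevant. The first concerns discrete convexity. Hajek (1985) introduced multimodularity, and Murota (2005) related it to submodularity in cumulative coordinates. Kaandorp and Koole (2007) use it for slot-based scheduling with no-shows. Begen and Queyranne (2011) obtain a polynomial-time algorithm through L-convexity. Closest to our work are the published version of WLW (Wang et al. 2020) and Zacharias and Yunes (2020), which establish multimodularity with walk-ins at discrete epochs. The route from multimodularity to an algorithm in Theorem 1 is taken from this stream.

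The second stream studies other models of unscheduled arrivals. Koeleman and Koole (2012) consider emergencies, which outrank scheduled patients. Karunarathne et al. (2025) consider low-priority walk-ins who time their arrivals strategically.

The third stream proves hardness for appointment problems in which heterogeneous patients must be sequenced; see Mancilla and Storer (2012), Kong et al. (2016) and Bauerhenne et al. (2024).

Our work differs in two ways. The patients in our hard instances are identical, punctual and certain to attend, so there is nothing to sequence. We also locate the exact boundary between the tractable and hard cases, which to our knowledge has not been identified before.

## 3. Basic Model

Slot $t\in\{1,\dots,T\}$ is the interval $[t,t+1)$. A schedule $\mathbf x\in\mathbb Z_+^T$ books $x_t$ patients at time $t$, with $\sum_tx_t=N$. Each patient shows up independently with probability $p$, and $\alpha_t$ is the number who show up at $t$. Independently of the show-ups, $\beta_t$ walk-ins arrive during slot $t$. A walk-in who arrives at $t+u$ has *offset* $u\in[0,1)$.

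Every service takes one unit of time and is not interrupted. The provider never idles while someone waits. Whenever she starts a service, she takes a scheduled patient if one is present, including one who arrives at that instant. Up to a constant, WLW's objective is
$$\Gamma(\mathbf x)=\Gamma_S+c\,\Gamma_W+C_D\Gamma_O,\qquad 0<c\le1,\quad C_D\ge0 .$$
Here $\Gamma_S$ and $\Gamma_W$ are the expected total waits of scheduled patients and walk-ins, and $\Gamma_O$ is expected overtime. The rate $C_D$ combines idle and overtime costs.

**Definition 1 (Problem P).** Fix rational $c$ and $C_D$. Fix a distribution $F$ on $[0,1)$ that is a finite mixture of point masses and uniform distributions with rational parameters, and let $\theta$ be its essential supremum. Counts are independent, and offsets are independent draws from $F$. The input consists of $T$ and $N$ in unary, a rational $p$, and for each $t$ a finite table of rational probabilities $\Pr(\beta_t=0),\Pr(\beta_t=1),\dots$. The task is to minimize $\Gamma$.

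WLW's arrival assumption is the case $\theta=0$.

Let $\phi_t$ be the smallest offset in slot $t$, with $\phi_t=1$ if $\beta_t=0$. Let $w_t$ be the unfinished work just before the arrivals at time $t$. Then
$$w_1=0,\qquad v_t=w_t+\alpha_t,\qquad w_{t+1}=\max\{v_t,\phi_t\}+\beta_t-1. \tag{1}$$
For a function $\psi$ on $[0,\infty)$, define
$$K_\psi(\boldsymbol\alpha)=\sum_{t=1}^T\Big[\sum_{k=0}^{\alpha_t-1}\psi(w_t+k)+c\beta_t(v_t-\phi_t)^+\Big]+C_Dw_{T+1}. \tag{2}$$
Write $\{w\}$ for the fractional part of $w$. Let $S^0$ be the total wait that scheduled patients would have without walk-ins.

**Proposition 1.** *The realized cost equals $(1-c)S^0+K_g+Z$, where $Z\ge0$ does not depend on the schedule and*
$$g(w)=c\lfloor w\rfloor+\{w\}.$$

We may therefore minimize $f(\mathbf x)=\mathbb E[(1-c)S^0+K_g]$.

The threshold comes from the shape of $g$. Finding a whole unit of work ahead costs $c$, whereas finding a fraction $u$ costs $u$. When $u>c$, less work is more expensive. Table 1 illustrates this. Its two diagonal entries sum to at most the other two, as multimodularity requires, exactly when $u\le c$.

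**Table 1.** Costs for $T=4$, $N=2$, $p=1$ and one walk-in at time $2+u$.

| | Second patient at 3 | Second patient at 4 |
|---|---|---|
| First patient at 1 | $u$ | $0$ |
| First patient at 2 | $c(2-u)$ | $c(1-u)$ |

### 3.1. Properties of the Optimal Schedule

Let $\mathbf e_t$ be the $t$th unit vector, with $\mathbf e_0=\mathbf e_{T+1}=\mathbf 0$. Fix the walk-ins and $\boldsymbol\alpha$. Let $V_s(y)$ be the part of (2) due to slots $s+1,\dots,T$ and overtime when (1) is restarted from $w_{s+1}=y$.

**Lemma 1.** *Suppose $\psi(w+1)=\psi(w)+c$ for all $w\ge0$. Put $J_s(y)=\psi(y)+c\beta_sy+V_s(y+\beta_s)$. Then, with $v_s$ computed under $\boldsymbol\alpha$,*
$$K_\psi(\boldsymbol\alpha+\mathbf e_s)-K_\psi(\boldsymbol\alpha+\mathbf e_{s+1})=
\begin{cases}c+J_s(v_s)-J_s(\max\{v_s,\phi_s\}),&s<T,\\
\psi(v_T)+(c\beta_T+C_D)\big(1-(\phi_T-v_T)^+\big),&s=T.\end{cases}$$
*In particular, the difference is $c$ if $s<T$ and $v_s\ge1$.*

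It follows that WLW's enumeration survives for arbitrary offsets.

**Corollary 1.** *If $p=1$, every optimal schedule has $x_t\le1$ for $t<T$. Hence at most $2^{T-1}$ schedules need to be compared.*

## 4. Model with Offsets Below the Threshold

Put $\mathbf d_s=\mathbf e_s-\mathbf e_{s+1}$ for $0\le s\le T$. A function $f$ on $\mathbb Z_+^T$ is *multimodular* if
$$f(\mathbf x+\mathbf d_r+\mathbf d_s)-f(\mathbf x+\mathbf d_r)-f(\mathbf x+\mathbf d_s)+f(\mathbf x)\le0 \tag{3}$$
whenever $r<s$ and all four arguments lie in $\mathbb Z_+^T$. We call the left side a *mixed difference*.

**Theorem 1.**

*(a) Suppose that the first walk-in of every slot has offset at most $c$ almost surely, and that expected costs are finite. Then $\Gamma$ is multimodular. Counts and offsets may be arbitrarily dependent.*

*(b) If $\theta\le c$, Problem P is solvable in polynomial time.*

## 5. Model with Offsets Above the Threshold

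We now state our main result. ETH is the hypothesis that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 2.** *Fix $c$, $C_D$ and $F$ as in Definition 1, with $\theta>c$. The following hold even when $p=1$.*

*(a) Problem P is strongly NP-hard, and it has no fully polynomial-time approximation scheme unless P = NP. Under ETH, it cannot be solved in time $2^{o(T)}$ times a polynomial in the input size.*

*(b) Suppose instead that the counts are independent zero-inflated Poisson variables with rational, time-dependent parameters. There is a constant $k$ such that finding a schedule within an additive $T^{-k}$ of optimal is NP-hard.*

The count distributions in part (b) are those of WLW's Model 3.

### 5.1. How an Earlier Appointment Can Raise Later Costs

Since $\theta>c$, we can fix an integer $L\ge1$ such that
$$\gamma:=\mathbb E\max\{U_1,\dots,U_L\}-c>0,$$
where the $U_k$ are independent draws from $F$. The next lemma shows how a run of single walk-ins produces this maximum.

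**Lemma 2.** *Let $\ell\ge L$ and $\sigma=b+\ell+1$. Suppose that $\beta_b=0$ and that slots $b,\dots,\sigma-1$ contain exactly one scheduled arrival. Let $w^{\rm early}$ and $w^{\rm late}$ be the values of $w_\sigma$ when that arrival is at $b$ and at $b+1$, respectively.*

*(a) The two values are equal unless*
$$\beta_{b+1}+\dots+\beta_{b+k}\ge k\quad\text{for }k=1,\dots,\ell. \tag{4}$$

*(b) Suppose that $w_b=0$ and that (4) holds, with equality for $k\le L$ and for $k=\ell$. Then $w^{\rm late}=1$ and $\max_{1\le k\le L}\phi_{b+k}\le w^{\rm early}<1$.*

**Proposition 2.** *If $\theta>c$, multimodularity fails for some instance with $N=2$, $p=1$ and independent, time-varying Poisson counts.*

### 5.2. The Reduction

Finding a maximum independent set in an $n$-vertex graph of maximum degree three is NP-hard (Garey et al. 1976). Under ETH, it cannot be done in time $2^{o(n)}$ (Impagliazzo et al. 2001, Johnson and Szegedy 1999). Let $G$ be such a graph on $\{1,\dots,n\}$.

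Let $m\in(0,1)$ be the mean of $F$, and put $q=2L+14$. Take $D=20q$ for Theorem 2(a) and $D=n^2$ for Theorem 2(b). For a large constant integer $a$, set
$$N=n,\qquad T=(n+1)D,\qquad R=T^2,\qquad \mu=T^{-a},$$
$$\nu=c(1-m)\mu,\qquad \varepsilon=\mu^{L+7},\qquad \delta=\mu^{q-1}.$$

Vertex $i$ has a *block* of two slots, $b_i=iD$ and $b_i+1$. It also has three *ports*, the slots $b_i+L+2$, $b_i+L+4$ and $b_i+L+6$.

There are two kinds of walk-ins. *Background* walk-ins follow Table 2, where the numbers $\eta_i\in[0,2]$ will be tuned later.

**Table 2.** Background walk-ins.

| Slot | Count |
|---|---|
| $b_i$, every port, and $T$ | $0$ |
| $b_i+k$ for $1\le k\le L+5$, other than ports | Poisson with mean $\mu R^{k-1}$ |
| $b_i-1$ | Poisson with mean $2\nu/m$ with probability $\eta_i/2$, and otherwise $0$ |
| all other slots | Poisson with mean $\mu R$ |

*Surges* encode the edges. Give each edge $e=ij$ with $i<j$ its own port $\sigma_e$ of vertex $i$, and put
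$$H_e=b_j-\sigma_e-(j-i-1).$$
With probability $\varepsilon$, the surge is *active* and $B_e$ walk-ins arrive in slot $\sigma_e$. Otherwise none arrive there. For part (a), $B_e=H_e$. For part (b), $B_e$ is Poisson with mean $H_e$. All these choices are independent. The size $H_e$ is chosen so that the backlog runs out near block $j$.

A schedule is *regular* if it books exactly one patient in each block. We identify it with $\mathbf z\in\{0,1\}^n$, where $z_i=1$ means slot $b_i$ and $z_i=0$ means slot $b_i+1$.

We write $O^*(y)$ for a quantity of absolute value at most $T^Cy$ for all large $n$. The constant $C$ depends only on $c$, $C_D$ and $F$. It does not depend on $a$, on $\boldsymbol\eta$ or on the schedule. We first fix $a$ large relative to the finitely many such constants, and then take $n$ large. Smaller graphs are solved directly.

**Lemma 3.** *For regular schedules,*
$$f(\mathbf z)=\nu\sum_i(\eta_iz_i+1-z_i)+O^*(\mu^2). \tag{5}$$
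*If $|\eta_i-1|\le1/(4n)$ for all $i$, every irregular schedule costs at least $\nu/8$ more than every regular schedule.*

**Lemma 4.** *For each $\boldsymbol\eta$ there are numbers $A_0$, $A_i$ and $A_e$, with $A_e\ge\delta$ for every edge $e$, such that*
$$f(\mathbf z)=A_0+\sum_iA_iz_i+\sum_{e=ij}A_ez_iz_j+O^*(\mu^q).$$

**Lemma 5.** *In polynomial time one can compute $\boldsymbol\eta$ with $|\eta_i-1|\le1/(4n)$ and $A_i=-\delta+O^*(\mu^q)$ for all $i$.*

After tuning, each early appointment saves about $\delta$. Two early appointments joined by an edge incur a penalty of at least $\delta$. This is the independent set problem.

## 6. Extensions

### 6.1. Approximate Schedules

Approximate optimization degrades gradually as the threshold is crossed.

**Proposition 3.** *If $\theta>c$, one can find in polynomial time a schedule for Problem P of cost at most*
$$\min\{(\theta/c)\,\Gamma^*,\ \Gamma^*+pN(\theta-c)\},$$
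*where $\Gamma^*$ is the optimal cost.*

### 6.2. Stationary Walk-ins

Proposition 2 violates (3) among schedules with the same number of patients. A homogeneous Poisson process cannot do so, although it has $\theta=1$.

**Proposition 4.** *Suppose that walk-ins form a homogeneous Poisson process on $[1,T+1)$. For every $c\in(0,1]$, $p$ and $N$, the cost of feasible schedules is submodular in the cumulative bookings $X_t=x_1+\dots+x_t$.*

## 7. Conclusion

The complexity of Problem P is decided by comparing two numbers: how late in a slot a walk-in can arrive, and how much a walk-in's time is worth. If the first does not exceed the second, enumeration can be replaced by a polynomial-time algorithm. Otherwise, assuming ETH, the linear dependence on $T$ in the exponent of WLW's enumeration cannot be removed.

These are worst-case statements. Our instances use rare, strongly time-varying walk-ins and inverse-polynomial cost gaps, so they do not exclude a polynomial-time approximation scheme. We also leave open the complexity for time-varying Poisson counts without zero inflation, and for a provider who may idle deliberately.

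## References

Bauerhenne, C., R. Kolisch, A. S. Schulz. 2024. Robust appointment scheduling with waiting time guarantees. arXiv:2402.12561.

Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Math. Oper. Res.* 36(2) 240–257.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3) 237–267.

Hajek, B. 1985. Extremal splittings of point processes. *Math. Oper. Res.* 10(4) 543–556.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4) 512–530.

Johnson, D. S., M. Szegedy. 1999. What are the least tractable instances of max independent set? *Proc. 10th ACM-SIAM Sympos. Discrete Algorithms* 927–928.

Kaandorp, G. C., G. Koole. 2007. Optimal outpatient appointment scheduling. *Health Care Management Sci.* 10 217–229.

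Karunarathne, W., C. Koopmans, J. Wang. 2025. Strategic timing of arrivals to a queueing system with scheduled customers. arXiv:2502.20105.

Koeleman, P. M., G. M. Koole. 2012. Optimal outpatient appointment scheduling with emergency arrivals and general service times. *IIE Trans. Healthcare Systems Engrg.* 2(1) 14–30.

Kong, Q., C.-Y. Lee, C.-P. Teo, Z. Zheng. 2016. Appointment sequencing: Why the smallest-variance-first rule may not be optimal. *Eur. J. Oper. Res.* 255(3) 809–821.

Mancilla, C., R. Storer. 2012. A sample average approximation approach to stochastic appointment sequencing and scheduling. *IIE Trans.* 44(8) 655–670.

Murota, K. 2005. Note on multimodularity and L-convexity. *Math. Oper. Res.* 30(3) 658–661.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80(2) 346–355.

Wang, S., N. Liu, G. Wan. 2020. Managing appointment-based services in the presence of walk-in customers. *Management Sci.* 66(2) 667–686. "WLW" refers to the working-paper version.

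Zacharias, C., T. Yunes. 2020. Multimodularity in the stochastic appointment scheduling problem with discrete arrival epochs. *Management Sci.* 66(2) 744–763.

## Appendix. Proofs of the Results

### A.1. Proof of Proposition 1

The waiting cost is $c$ times the total wait of all patients, plus $1-c$ times the wait of scheduled patients.

Service times are equal, so the total wait is the same as under first-come-first-served. Under that rule, the scheduled arrivals at $t$ wait $w_t,\dots,w_t+\alpha_t-1$. The $k$th walk-in of slot $t$, with offset $u$, waits
$$(v_t-\phi_t)^++(\phi_t+k-1-u).$$
The second term is nonnegative and independent of the schedule. Let $Z$ be $c$ times the sum of these second terms.

Now consider the priority rule. Let scheduled patient $j$ arrive at $t_j$. Let his service start at $S_j$, and at $S_j^0$ in the system without walk-ins. Suppose that his busy period begins at $\tau$. Services in that period start at $\tau,\tau+1,\dots$, so $\{w_{t_j}\}=\{\tau\}$. We show by induction that $S_j=S_j^0+\{\tau\}$.

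If $j$ is the first scheduled patient of the busy period, then $S_j=t_j+\{\tau\}$. Any predecessor satisfies $S^0_{j-1}+1\le S_{j-1}+1\le\tau\le t_j$, so $S_j^0=t_j$. Otherwise,
$$S_j=\max\{t_j+\{\tau\},\,S_{j-1}+1\},\qquad S_j^0=\max\{t_j,\,S_{j-1}^0+1\},$$
and the claim follows from the one for $j-1$.

Scheduled patients therefore wait $S^0+\sum_t\alpha_t\{w_t\}$ in total. Since $cw+(1-c)\{w\}=g(w)$, the result follows. Q.E.D.

### A.2. Proofs of Lemma 1 and Corollary 1

Let $s<T$ and $y=\max\{v_s,\phi_s\}$. We omit the terms common to both schedules.

Placing the extra patient last in slot $s$ gives
$$\psi(v_s)+c\beta_s(v_s+1-\phi_s)+V_s(v_s+\beta_s).$$
Placing him first in slot $s+1$ gives
$$c\beta_s(y-\phi_s)+\psi(y+\beta_s-1)+V_s(y+\beta_s).$$
Subtract, using $\psi(y+\beta_s-1)=\psi(y)+c(\beta_s-1)$. For $s=T$, the extra patient adds the term $\psi(v_T)$ and raises $\max\{v_T,\phi_T\}$ by $1-(\phi_T-v_T)^+$. This proves the lemma.

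For the corollary, suppose that $x_s\ge2$ with $s<T$, and apply the lemma to $\boldsymbol\alpha=\mathbf x-\mathbf e_s$. Moving one patient to $s+1$ lowers $K_g$ by $c$. It also lowers $S^0$ by $1$, so the cost falls by $1$. Q.E.D.

### A.3. Proofs of Theorem 1 and Proposition 3

*Pathwise multimodularity.* Let $\psi$ be nondecreasing, with $\psi(w+1)=\psi(w)+c$. Recursion (1) is monotone, so $V_s$ and $J_s$ are nondecreasing. Both expressions in Lemma 1 are then nondecreasing in $v_s$.

Let $r<s$. Adding $\mathbf d_r$ leaves $J_s$ unchanged, and we claim that it does not increase $v_s$. For $r=0$, it lowers $v_1$. For $r\ge1$, it raises $w_{r+1}$ by at most one and lowers $\alpha_{r+1}$ by one. In both cases the claim follows from monotonicity.

Hence $K_\psi$ satisfies (3). So does $S^0$, which is the special case with no walk-ins, $c=1$, $C_D=0$ and $\psi(w)=w$.

*No-shows.* Write $x_t=X_t-X_{t-1}$. Condition (3) is the submodular inequality on unit squares of the integer lattice $X_0\le\dots\le X_T$. Comparable points of this lattice are joined by unit steps within it. Summing over squares therefore shows that (3) is equivalent to submodularity on the lattice.

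Let $W:\mathbb Z\to\mathbb Z$ have $W(0)=0$ and independent Bernoulli($p$) increments. Then $\alpha_t=W(X_t)-W(X_{t-1})$ has the correct joint distribution. Since $W$ is nondecreasing, it commutes with maxima and minima. Composing with $W$ and taking expectations thus preserve submodularity.

Apply this to the nondecreasing function
$$\tilde g(w)=c\lfloor w\rfloor+\min\{\{w\},c\}.$$
It follows that $\tilde\Gamma=\mathbb E[(1-c)S^0+K_{\tilde g}+Z]$ is always multimodular. By (1), a nonzero $\{w_t\}$ equals the first offset of some earlier slot. Under the hypothesis of (a), we therefore have $\tilde\Gamma=\Gamma$. This proves (a).

*Evaluation.* In Problem P,
$$\Pr(w_{t+1}\le y)=\sum_{i,k}\Pr(\alpha_t=i)\Pr(\beta_t=k)\Pr(w_t\le y+1-i-k)\Pr(\phi_t\le y+1-k\mid\beta_t=k).$$
The last factor is $1-(1-F(y+1-k))^k$ for $k\ge1$, and $\mathbf 1\{y\ge0\}$ for $k=0$.

Let $\bar B$ be the largest possible total count. The distribution functions of the workloads are piecewise polynomials of degree at most $\bar B$ on $[0,N+\bar B]$. Their breakpoints are integers or integer translates of the breakpoints of $F$, and their rational coefficients have polynomial size. The same holds conditionally on $\beta_t$. Integrating evaluates $\Gamma$ and $\tilde\Gamma$ exactly in polynomial time.

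*Minimization.* Represent a feasible schedule by the set $\{(t,j):1\le t<T,\ 1\le j\le X_t\}$, with $X_0=0$. These sets are the ideals of an explicit partial order on $(T-1)N$ elements. A submodular function on such a family can be minimized in polynomial time from an evaluation oracle (Schrijver 2000). We can thus minimize $\tilde\Gamma$, which proves (b).

If $\theta>c$, every workload that occurs has $\{w\}\le\theta$. On these workloads,
$$\tilde g\le g\le\min\{(\theta/c)\tilde g,\ \tilde g+\theta-c\}.$$
All other cost terms are nonnegative, and the expected number of $g$-terms is $pN$. A minimizer of $\tilde\Gamma$ therefore satisfies Proposition 3. Q.E.D.

### A.4. Proof of Lemma 2

We have $v_{b+1}=w_b$ in the early system and $v_{b+1}=\max\{w_b,1\}$ in the late system. If $w_b\ge1$, the systems coincide from then on. Otherwise the late system starts at $1$ and dominates the early one.

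Put $\Sigma_k=\beta_{b+1}+\dots+\beta_{b+k}$. If (4) holds for all indices below $k$, then
$$v^{\rm late}_{b+k}=\Sigma_{k-1}-k+2\ge1,\qquad w^{\rm late}_{b+k+1}=\Sigma_k-k+1.$$
At the first failure of (4), the late system is empty. So is the early one, and they agree afterwards. This proves (a).

Under (b), the same formula gives $w^{\rm late}=1$. The gap between the two systems starts at $1$. Slot $b+k$ replaces it by
$$\min\{\text{gap},\ v^{\rm late}_{b+k}-\phi_{b+k}\}.$$
The second entry is positive. Indeed, $\phi_{b+k}<1$ if the slot has a walk-in, and otherwise (4) gives $v^{\rm late}_{b+k}\ge2$. For $k\le L$, that entry equals $1-\phi_{b+k}$. This proves (b). Q.E.D.

### A.5. Proof of Proposition 2

We first record an estimate that is used again in A.7. Call some indices in $\{1,\dots,\ell\}$ *live*, including index $1$. Let $R\ge1$. Suppose that slot $b+k$ has a Poisson count with mean $\mu R^{k-1}$ if $k$ is live, and no walk-ins otherwise. Suppose also that the total count in the session is stochastically dominated by a Poisson variable with mean $\Lambda$.

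Let $t_k^*$ be the largest live index not exceeding $k$, and put $\pi=\prod_{k=1}^\ell\mu R^{t_k^*-1}$. Let $E$ be the event that the session has exactly $\ell$ walk-ins, in slots $b+t_1^*,\dots,b+t_\ell^*$. Then
$$\Pr(\text{(4) holds and }E\text{ fails})\le\ell!\,\pi/R+\Lambda^{\ell+1}. \tag{6}$$
To see this, note that more than $\ell$ walk-ins arrive with probability at most $\Lambda^{\ell+1}$. If exactly $\ell$ arrive and (4) holds, their ordered indices satisfy $t_k\le t_k^*$. There are at most $\ell!$ such vectors. Each has probability at most $\prod_k\mu R^{t_k-1}$, which is at most $\pi/R$ unless $\mathbf t=\mathbf t^*$.

For the proposition, take $b=1$, $\ell=L$ and $T=L+3$. Make all indices live, and allow no other walk-ins. Book the first patient at $1$ or $2$, and the second at $\sigma=L+2$ or $\sigma+1$. Moving the second patient earlier changes the cost by $h(w_\sigma)$, where
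$$h(w)=g(w)-g((w-1)^+)=\begin{cases}w,&w<1,\\ c,&w\ge1.\end{cases} \tag{7}$$
By Lemma 2 and (6), the mixed difference satisfies
$$\mathbb E\big[h(w^{\rm early})-h(w^{\rm late})\big]\ge\gamma\pi e^{-\Lambda}-L!\,\pi/R-\Lambda^{L+1},$$
where $\Lambda=\sum_{k\le L}\mu R^{k-1}$. Fix $R>2L!/\gamma$. Since $\pi\ge\mu^L$, the right side is positive for small $\mu$. Q.E.D.

### A.6. Proof of Lemma 3

We begin with two bounds used throughout the reduction. Let $\Lambda=O^*(\mu)$ be the sum of the Poisson means in Table 2. At least $k$ background walk-ins arrive with probability at most $\Lambda^k$.

Next, if $B$ is the total number of walk-ins, the realized cost is at most a constant times $(n+B)^2$. The variable $B$ is dominated by $T^2$ plus a Poisson variable with mean $T^2$. Splitting at $B=T^3$ gives, for every event $\mathcal A$ and large $n$,
$$\mathbb E\big[(n+B)^2\mathbf 1_{\mathcal A}\big]\le(n+T^3)^2\Pr(\mathcal A)+e^{-T}. \tag{8}$$
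So for fixed $k$, an event of probability $O^*(\mu^k)$ contributes $O^*(\mu^k)$ to $f$.

A schedule with some $x_t\ge2$ has $f\ge1$. Consider now a 0–1 schedule. Its cost is zero when no walk-in arrives. Let $\rho_t$ be the number of consecutive booked slots starting at $t+1$. By (2), a lone walk-in in slot $t<T$ has expected cost
$$f_t(\mathbf x)=x_t\,c(1-m+\rho_t)+(1-x_t)\,m\rho_t+(\text{overtime cost}).$$
The overtime cost is nonnegative, and it vanishes if $x_T=0$.

The probability of an active surge, or of two or more background walk-ins, is $O^*(\mu^2)$. With $\lambda_t$ the mean background count in slot $t$, we obtain
$$f(\mathbf x)=\sum_{t<T}\lambda_tf_t(\mathbf x)+O^*(\mu^2). \tag{9}$$

Every slot outside the blocks either has $\lambda_t\ge\mu R$ or directly follows such a slot. Booking one of them makes the sum in (9) at least
$$\mu R\min\{m,c(1-m)\}\ge\nu(n+1).$$
If only block slots are booked, the sum equals
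$$\nu\sum_i\big[\eta_i(x_{b_i}+x_{b_i}x_{b_i+1})+x_{b_i+1}\big].$$
This gives (5).

Suppose that $|\eta_i-1|\le1/(4n)$ for all $i$. For a regular schedule, the last sum is at most $\nu(n+\frac14)$. An irregular 0–1 schedule within the blocks fills both slots of some block. Its sum is at least $\nu(n+1)(1-\frac1{4n})\ge\nu(n+\frac12)$. For large $a$, the error in (9) is below $\nu/16$, and $\nu(n+1)<1$. The claim follows. Q.E.D.

### A.7. Proof of Lemma 4

Call a realization *good* if it has:

- fewer than $q$ background walk-ins;
- at most one active surge;
- $|B_e-H_e|\le D/4$ for the active surge, if there is one.

The first condition fails with probability at most $\Lambda^q$. The second fails with probability at most $T^2\varepsilon^2=T^2\mu^q$. The third always holds in part (a). In part (b), the Poisson Chernoff bound gives
$$\Pr(|B_e-H_e|>D/4)\le2e^{-D^2/(64T)}=e^{-\Omega(n)}.$$
By (8), realizations that are not good contribute $O^*(\mu^q)$.

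*Step 1: the cost of a good realization.* Regular schedules have $S^0=0$, so only $K_g$ matters. Let segment $k$ consist of slots $b_k,\dots,b_{k+1}-1$, except that segment $n$ runs to $T$ and includes overtime. The cost of segment $k$ is a function of $w_{b_k}$ and $z_k$. The cost before $b_1$ is constant.

Suppose that surge $e=ij$ is active. Write $\sigma$, $B$ and $H$ for its port, realized size and mean size. Put $y=\max\{w_\sigma,\phi_\sigma\}$. There are $H-1$ unbooked slots strictly between $\sigma$ and $b_j$. If no background walk-in arrives after $\sigma$, then (1) gives
$$w_{b_j}=(y+B-H)^+. \tag{10}$$

First let $k<i$ or $k\ge j$. Without background walk-ins, $w_{b_k+2}\le D/4+1$. Each added arrival raises workloads by at most one, so $w_{b_k+2}\le D/4+q$ for every $\mathbf z$.

Start (1) from this upper bound at time $b_k+2$. Fewer than $q$ of the next $D-2$ slots contain walk-ins, and together they raise the workload by less than $q$. Each of the other slots lowers the workload by one or empties the system. Since $D\ge20q$, the workload reaches zero. By monotonicity, it is zero at that time for every $\mathbf z$. Hence, for $k<n$, the value $w_{b_{k+1}}$ does not depend on $\mathbf z$. The same argument applies to every $k$ when no surge is active.

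Next let $i<k<j$. From $w_{t+1}\ge w_t+\alpha_t+\beta_t-1$ we get
$$w_{b_k}\ge B-H+(j-k)(D-1)\ge1.$$
By Lemma 1, raising $z_k$ from $0$ to $1$ adds exactly $c$. It also leaves $v_{b_k+1}$ unchanged.

Consequently, the realized cost is affine in $\mathbf z$ if no surge is active. If surge $ij$ is active, it is an affine function plus $\xi z_iz_j$, where $\xi$ is the mixed difference of the cost of segment $j$. Taking expectations gives the stated form, with
$$A_e=\mathbb E\big[\xi\,\mathbf 1\{\text{good, and }e\text{ is active}\}\big].$$

*Step 2: the size of $A_e$.* If $w_{b_j}\ge1$, raising $z_j$ adds $c$. If $w_{b_j}<1$, segment $j$ has at most $q$ arrivals and workloads of at most $q+1$. Hence $|\xi|\le M$ on good realizations, for a constant $M$ that depends only on $q$ and $C_D$.

Write $\sigma=b_i+\ell+1$, where $\ell\in\{L+1,L+3,L+5\}$. By Lemma 2(a), $\xi=0$ unless (4) holds with $b=b_i$.

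Apply (6) to the background walk-ins, taking the non-port indices as live. On the event $E$, each of the slots $b_i+1,\dots,b_i+L$ has one walk-in. At most two later slots have two walk-ins, and none has more. Therefore
$$\Pr(E)\ge\pi e^{-\Lambda}/4\ge\pi/8,\qquad \pi\ge\mu^\ell\ge\mu^{L+5}.$$

Consider a good realization in $E$ with $e$ active. Then $w_{b_i}=0$. Also $B\ge H-D/4\ge1$, so $\phi_\sigma<1$. By Lemma 2(b), $y=1$ when $z_i=0$. When $z_i=1$, we have $y=Y$ for some $Y$ with $\max_{k\le L}\phi_{b_i+k}\le Y<1$. By (7) and (10),
$$\xi=h\big((Y+B-H)^+\big)-h\big((1+B-H)^+\big)=(Y-c)\,\mathbf 1\{B=H\}.$$

Given the counts, the first $L$ offsets are independent draws from $F$. So $Y-c$ has conditional mean at least $\gamma$. In both versions of the construction, $\Pr(B=H)\ge1/(3\sqrt H)\ge1/T$, using Stirling's bound in the Poisson case.

For large $a$, we have $\Lambda^{\ell+1}\le\pi/R$. The probability that $e$ is the only active surge is at least $\varepsilon/2$. Combining these facts with (6), for large $n$,
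$$A_e\ge\frac{\varepsilon\pi}{2}\Big(\frac{\gamma}{8T}-\frac{M(\ell!+1)}{T^2}\Big)\ge\frac{\gamma\,\varepsilon\mu^{L+5}}{32T}\ge\varepsilon\mu^{L+6}=\delta.$$
Q.E.D.

### A.8. Proof of Lemma 5

Truncate each count distribution at $T^3$. Round its probabilities down to multiples of a small inverse power of $T$, and put the remaining mass at zero. By coupling and (8), this changes every $f(\mathbf x)$ by less than any prescribed fixed inverse power of $T$. The evaluation procedure in A.3 therefore computes $f$ to such accuracy in polynomial time.

Let $\mathbf z^i$ be the regular schedule in which only patient $i$ is early. Define
$$r_i(\boldsymbol\eta)=f(\mathbf z^i)-f(\mathbf z=\mathbf 0)+\delta.$$
By (5), $r_i=\nu(\eta_i-1)+O^*(\mu^2)$ throughout $[0,2]^n$.

Each $r_i$ is affine in each $\eta_k$ separately, because $\eta_k/2$ is a mixing probability. Its partial derivative is thus half the difference between its values at $\eta_k=2$ and $\eta_k=0$. Hence the Jacobian of $\mathbf r$ is $\nu I+O^*(\mu^2)$ throughout $[0,2]^n$.

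Start from $\boldsymbol\eta=\mathbf 1$, where $\|\mathbf r\|_\infty=O^*(\mu^2)$. Compute a vector $\hat{\mathbf r}$ of integer multiples of $\mu^q$ with $\|\hat{\mathbf r}-\mathbf r\|_\infty\le\mu^q$. Replace $\boldsymbol\eta$ by $\boldsymbol\eta-\hat{\mathbf r}/\nu$. Integrating the Jacobian along this step gives
$$\|\mathbf r_{\rm new}\|_\infty\le O^*(\mu)\,\|\mathbf r\|_\infty+2\mu^q.$$

Perform $q$ such steps. Each moves $\boldsymbol\eta$ by $O^*(\mu)$, so $|\eta_i-1|\le1/(4n)$ throughout. At the end, $\|\mathbf r\|_\infty=O^*(\mu^q)$. By Lemma 4, $r_i=A_i+\delta+O^*(\mu^q)$, which proves the claim. Q.E.D.

### A.9. Proof of Theorem 2

Choose $\boldsymbol\eta$ as in Lemma 5. For part (b), every count is zero-inflated Poisson with rational parameters of polynomial size. For part (a), replace the distributions by tables as in A.8, changing $f$ by at most $\mu^q$. All numerators and denominators in these tables are bounded by a polynomial in $T$.

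Since $\mu^q=\mu\delta$, Lemmas 4 and 5 give, for large $a$,
$$|f(\mathbf z)-A_0-Q(\mathbf z)|\le\delta/8,\qquad Q(\mathbf z)=-\delta\sum_iz_i+\sum_{e=ij}A_ez_iz_j.$$
Let $k^*$ be the independence number of $G$. A maximum independent set has $Q=-\delta k^*$.

Take any schedule within $\delta/4$ of optimal. It is regular by Lemma 3, and it satisfies $Q(\mathbf z)\le-\delta(k^*-\frac12)$. Since $A_e\ge\delta$, the integer
$$\sum_iz_i-\sum_{e=ij}z_iz_j$$
is at least $k^*$. Deleting one endpoint of each edge inside $\{i:z_i=1\}$ therefore leaves a maximum independent set.

The tolerance $\delta/4$ is at least a fixed inverse power of $T$. This proves (b) and the strong NP-hardness in (a). The optimal cost is bounded by a polynomial in $T$, so a fully polynomial-time approximation scheme would reach this tolerance in polynomial time. Finally, $T=20q(n+1)=O(n)$ in part (a). A $2^{o(T)}$-time algorithm would therefore contradict ETH. Q.E.D.

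### A.10. Proof of Proposition 4

We have $K_g=K_\psi+(1-c)\sum_t\alpha_t\{w_t\}$ with $\psi(w)=cw$. By A.3, both $K_\psi$ and $S^0$ are multimodular. The no-show argument there also applies with $X_0$ and $X_T$ fixed. It thus suffices to prove (3) for $\mathbb E\sum_t\alpha_t\{w_t\}$, with deterministic $\boldsymbol\alpha$ and $1\le r<s<T$.

For $u\in(0,1]$, put $w_t^u=\lfloor w_t+1-u\rfloor$. Then $\{w_t\}=\int_0^1(w_t^u-w_t^1)\,du$. Let $\beta_t'$ count the walk-ins of slot $t$ with offset below $u$, and let $\beta_t''$ count the rest. Rounding (1) gives
$$w_{t+1}^u=(w_t^u+\alpha_t+\beta_t'-1)^++\beta_t''.$$
Hence $w_t^u=y_{t-1}+\beta_{t-1}''$, where $y_0=\beta_0''=0$ and
$$y_t=(y_{t-1}+\alpha_t+\omega_t-1)^+,\qquad\omega_t=\beta_{t-1}''+\beta_t'.$$
Let $\lambda$ be the arrival rate. The $\omega_t$ are independent Poisson variables, with mean $u\lambda$ for $t=1$ and mean $\lambda$ for $t\ge2$. Define
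$$\Psi_u(\boldsymbol\alpha)=\mathbb E\sum_t\big[\alpha_ty_{t-1}+\alpha_t(\alpha_t-1)/2\big].$$
Up to a linear function of $\boldsymbol\alpha$, the function under study equals $\int_0^1(\Psi_u-\Psi_1)\,du$.

Call slot $t$ *idle* if $y_{t-1}+\alpha_t+\omega_t=0$. Comparing the two placements of an extra patient, as in A.2, gives
$$\Psi_u(\boldsymbol\alpha+\mathbf e_s)-\Psi_u(\boldsymbol\alpha+\mathbf e_{s+1})=1-\mathbb E\omega_s-\kappa\Pr(s\text{ is idle}).$$
Here $\kappa-1\ge0$ is the expected extra wait of later scheduled patients when the recursion restarts from $y_s=1$ instead of $0$. It depends only on slots after $s$, and not on $u$.

Now move another patient from $r+1$ to $r$. Let $\mathcal I_r$ be the event that slot $r$ is idle without him. The move lowers $y_r+\alpha_{r+1}$ by one on $\mathcal I_r$, and leaves it unchanged otherwise. It therefore raises the probability that $s$ is idle by $\kappa'\Pr_u(\mathcal I_r)$. The factor $\kappa'\ge0$ depends only on slots $r+1,\dots,s$, and not on $u$.

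The mixed difference of $\Psi_u$ is thus $-\kappa\kappa'\Pr_u(\mathcal I_r)$. Only the mean of $\omega_1$ varies with $u$, so $\Pr_u(\mathcal I_r)\ge\Pr_1(\mathcal I_r)$. Hence $\Psi_u-\Psi_1$ has nonpositive mixed differences, and so does its integral. Q.E.D.
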